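# Safe Learning in Tree-Form Sequential Decision Making: A Classification of Minimax Rates without a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly plays a finite *tree-form* game against an unknown *stochastic* environment. With high probability, its expected costs must stay below given thresholds in every round. Linear regret is known to be unavoidable in some games, while a known *strictly* safe strategy allows regret $\tilde O(\sqrt T)$. We determine the minimax regret of every finite game up to logarithmic factors, assuming only that some strategy is always safe. It is $\tilde\Theta(T^\alpha)$ for a rational $\alpha$, and every rational in $[0,1]$ occurs. Our main result concerns a single constraint, for which we give an exact condition for safe learnability. If the condition fails, the regret is linear. If it holds, one linear program per round gives regret $\tilde O(T^{3/4})$. The exponent $3/4$ is attained, as is each exponent $\frac12+\frac1{2j}$. The gap between $T^{3/4}$ and $T$ disappears with two constraints. As an application, we show that a Kuhn poker player can achieve regret $\tilde O(\sqrt T)$ while its expected payoff never drops below the value of the game.

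## 1. Introduction

In *tree-form sequential decision making*, an agent alternates between taking actions and observing signals. This is the problem faced by one player of an extensive-form game. Bernasconi et al. (2022) added costs to the model and introduced the *hard-threshold* problem: minimize regret while satisfying a cost constraint in every round. They showed that the problem can force linear regret. They also showed that regret $\tilde O(\sqrt T/\lambda)$ is achievable when the agent knows a strategy that satisfies the constraint with margin $\lambda>0$.

These results do not say what happens in a given game that has no such margin. The case is a natural one. If a poker player wants to earn at least the value of the game, the minimax theorem rules out any strategy that is strictly safe against all opponents. Slack appears only when the opponent makes mistakes, and the player must first detect those mistakes safely.

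We answer two questions. *Which games can be learned safely, and at what rate?*

### 1.1. Original Contributions

We consider finite trees with any number of constraints and an arbitrary known polytope of possible environments. We first show that a static *safe ratio* equals the minimax regret up to logarithms and a polynomial in the size of the tree (Theorems 1 and 2). It follows that every game has a rational regret exponent (Theorem 3).

Our main result classifies games with one constraint (Theorem 4). Call an environment *masked* if always-safe play cannot tell it apart from an environment with no strictly safe strategy. Sublinear regret is possible if and only if every masked environment has an optimal strategy that is always safe. In that case the exponent is at most $3/4$.

We then construct games that realize the exponents below (Theorem 5).

| Constraints | Exponents that occur | Exponents ruled out |
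|---|---|---|
| one | $0$, $\frac12$, and $1,\frac34,\frac23,\frac58,\frac35,\dots$ | $(0,\frac12)$, $(\frac34,1)$, irrationals |
| two | every rational in $[\frac12,1]$ | irrationals |
| seven or more | every rational in $[0,1]$ | irrationals |

Finally, we apply the classification to opponent exploitation at the value of a zero-sum game (Theorem 6).

### 1.2. Related Works

Regret bounds under per-round constraints usually assume a strictly safe strategy (Amani et al., 2019; Pacchiano et al., 2021; Bernasconi et al., 2022). Zuo & Stradi (2026) study the optimal dependence on positive margins. Sridharan & Yoo (2024) treat general constraint classes, with a complexity-based upper bound and an asymptotic lower bound that certifies linear regret. Saligrama (2026) proves lower bounds from the information available before a risky action is taken, and our lower bound also uses such a stopped change of measure. To our knowledge, no earlier work identifies the rate of every finite game or a gap below linear regret.

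Finite partial monitoring games have exactly four rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019). Other rates appear with infinitely many outcomes or with Rustichini's regret (Lattimore, 2022). Our games are finite and their payoffs are observed, so the variety of rates comes from safety alone.

The safe ratio adapts the information ratio (Russo & Van Roy, 2014; Kirschner et al., 2023) and the decision-estimation coefficient (Foster et al., 2021). Our linear program pairs pessimistic constraints with an inflated bonus, as in Pacchiano et al. (2021). Bonuses of order $1/n$ were used for another purpose by Simchi-Levi et al. (2022). Deriving rational exponents in games from semi-algebraic geometry goes back to Bewley & Kohlberg (1976).

In opponent exploitation, Bernasconi-de-Luca et al. (2021) introduced per-round utility constraints. Ganzfried & Sandholm (2015) and Müller et al. (2025) protect the cumulative payoff instead. Guo (2026) requires every strategy played to respect a worst-case floor. Hoehn et al. (2005) already used equilibrium strategies to explore in Kuhn poker.

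## 2. Preliminaries

A finite tree has decision nodes, observation nodes, and a set $\mathcal Z$ of $N$ terminal nodes.

**Strategy Representation.** A *strategy* is a vector $x\in[0,1]^{\mathcal Z}$, where $x[z]$ is the product of the agent's action probabilities on the path to $z$. Strategies form a polytope $\mathcal X$, which is a projection of the sequence-form polytope (von Stengel, 1996). An *environment* is the analogous vector $y$ of products of signal probabilities. Play ends at $z$ with probability $x[z]y[z]$, so $x^\top y=1$.

**Expected Utilities and Costs.** Each terminal node has a known utility $u[z]$ and known costs $c_1[z],\dots,c_m[z]$, all in $[-1,1]$. We write
$$u(x,y)=\sum_z x[z]\,y[z]\,u[z],\qquad c_i(x,y)=\sum_z x[z]\,y[z]\,c_i[z].$$
Thresholds are subtracted from the costs, so $x$ is *safe* for $y$ if $c_i(x,y)\le0$ for all $i$. Random utilities and costs with unknown laws on a known finite support are covered by adding a last observation node.

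**Finite Games.** A *finite game* is such a tree together with a known nonempty polytope $\mathcal Y$ of environments. There are two main examples.

- In the model of Bernasconi et al. (2022) with finitely supported payoffs, $\mathcal Y$ consists of all environments for which a given strategy is safe.
- In a known extensive-form game with perfect recall and an unknown fixed opponent, $\mathcal Y$ is a linear image of the opponent's sequence-form polytope. The opponent's private information need not be revealed.

## 3. Problem Formulation

An unknown $y\in\mathcal Y$ is fixed. In each round $t\in[T]$, the agent plays $x_t\in\mathcal X$ and observes the terminal node $z_t$.

For $C\subseteq\mathcal Y$, let $\mathcal X(C)$ be the set of strategies that are safe for all environments in $C$. The members of $\mathcal X_0:=\mathcal X(\mathcal Y)$ are *always safe*.

**Assumption 1.** $\mathcal X_0\neq\emptyset$.

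Let $\mathrm{OPT}(y)$ be the largest utility of a strategy that is safe for $y$. The *gap* of $x$ is $\Delta(x,y):=\mathrm{OPT}(y)-u(x,y)$. It lies in $[0,2]$ when $x$ is safe for $y$. The regret is $R_T:=\sum_t\Delta(x_t,y)$.

The *minimax regret* $R_T^\star(\delta)$ is the infimum of the numbers $R$ for which some algorithm guarantees
$$\mathbb P_y\{x_1,\dots,x_T\text{ are all safe for }y\text{, and }R_T\le R\}\ge1-\delta\qquad\text{for all }y\in\mathcal Y.$$
Algorithms may be randomized and may depend on the game, $T$ and $\delta$. Throughout, $0<\delta\le 1/(5N)$. Asymptotic notation treats the game and $\delta$ as fixed. A game has *exponent* $\alpha$ if $1+R_T^\star(\delta)=\tilde\Theta(T^\alpha)$.

## 4. A Lower Bound for Every Game

Think of a nonempty set $C\subseteq\mathcal Y$ as the environments that have not yet been excluded. We measure how informative a strategy is about $C$ by
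$$w_C[z]:=\sup_{y,y'\in C}\Big(\sqrt{y[z]}-\sqrt{y'[z]}\Big)^2,\qquad I_C(x):=x^\top w_C+\frac1T .$$
For real $T\ge1$, the *safe ratio* is
$$\Psi_T:=\sup_{C}\psi(C),\qquad\text{where}\quad \psi(C):=\min_{x\in\mathcal X(C)}\frac{\sup_{y\in C}\Delta(x,y)}{I_C(x)} .$$

Let $e_C(x):=2\sqrt{x^\top w_C}$. For $y,y'$ in the convex hull of $C$,
$$\sum_z x[z]\,\big|y[z]-y'[z]\big|\ \le\ e_C(x)\ \le\ \sqrt T\,I_C(x).\tag{1}$$
The first step is Cauchy–Schwarz, using $\sum_z x[z](\sqrt{y[z]}+\sqrt{y'[z]})^2\le4$. The second is the AM–GM inequality. Thus the utility and the costs of $x$ vary by at most $e_C(x)$ over $C$.

An algorithm has to be safe only for the true environment, whereas $\psi(C)$ asks for safety on all of $C$. The next lemma makes a union bound over $C$ affordable.

**Lemma 1.** *The supremum defining $\Psi_T$ can be restricted to sets with $|C|\le N$.*

**Theorem 1.** *In every finite game, $R_T^\star(\delta)\ge \Psi_T/(5N^2)$.*

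Proofs are given in the Appendix.

## 5. Parameters Estimation

Let $n_t[z]:=\sum_{s<t}x_s[z]$, and let $\nu_t[z]$ count the visits to $z$ before round $t$. With $L:=\log(2NT/\delta)$, define
$$C_t:=\Big\{y'\in\mathcal Y:\ \big|\sqrt{n_t[z]\,y'[z]}-\sqrt{\nu_t[z]}\big|\le\sqrt L\ \text{ for all }z\Big\},$$
$$\xi_t[z]:=\frac{5L}{n_t[z]+1},\qquad J_t(x):=x^\top\xi_t+\frac1T .$$

**Lemma 2.** *For any algorithm, with probability at least $1-\delta$ the true environment lies in $C_t$ for all $t\in[T]$. Moreover, $I_{C_t}\le J_t$ whenever $C_t\neq\emptyset$, and $\sum_{t}J_t(x_t)\le 11NL^2$.*

## 6. Hard-Threshold Problem

### 6.1. The Algorithm

> **Algorithm 1.** In each round $t$, compute $C_t$. If it is empty, play an always-safe strategy. Otherwise apply one of two rules, fixed in advance.
>
> - *Ratio rule.* Play a minimizer in the definition of $\psi(C_t)$.
> - *LP rule with parameter $\kappa$.* Pick any $\hat y_t\in C_t$. Play a maximizer of $u(x,\hat y_t)+\kappa\,x^\top\xi_t$ over $x\in\mathcal X(C_t)$.

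The set $C_t$ is the intersection of $\mathcal Y$ with a box. Dualizing each constraint $\max_{y'\in C_t}c_i(x,y')\le0$ turns the maximization in the second rule into one linear program. Its size is polynomial in the tree, $m$, and the description of $\mathcal Y$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 is safe in all rounds, whichever rule and parameter it uses. On the same event:*

1. *the ratio rule has $R_T\le 11NL^2\,\Psi_T$;*
2. *the LP rule with $\kappa\ge\Psi_T+\sqrt T$ has $R_T\le22NL^2\,\kappa$.*

### 6.2. The Regret Exponent

Theorems 1 and 2 give
$$\frac{\Psi_T}{5N^2}\ \le\ R_T^\star(\delta)\ \le\ 11NL^2\,\Psi_T.\tag{2}$$
By Lemma 1, $\Psi_T$ is the value of an optimization problem whose dimension does not depend on $T$. This forces a power law.

**Theorem 3.** *For every finite game there is a rational $\alpha\in[0,1]$ with $1+\Psi_T=\Theta(T^\alpha)$. The game has exponent $\alpha$. If its data are rational, $\alpha$ is computable.*

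Whenever $\alpha\ge1/2$, the LP rule with $\kappa=T^\alpha\log T$ is therefore optimal up to logarithmic factors for large $T$.

## 7. Games with One Constraint

### 7.1. The Classification

Let $m=1$ and write $c$ for $c_1$. We use the following objects.

- An environment is *tight* if it has no strictly safe strategy. Tight environments form the set $\mathcal Y_0:=\{y\in\mathcal Y: c(x,y)\ge0\text{ for all }x\in\mathcal X\}$.
- $\mathcal Z_0$ is the set of terminal nodes $z$ with $x[z]>0$ for some always-safe $x$. We fix $\bar x\in\mathcal X_0$ with support $\mathcal Z_0$, which exists by convexity.
- An environment in $\mathcal Y$ is *masked* if it agrees on $\mathcal Z_0$ with some tight environment. Masked environments form the set $\mathcal B$.
- $U_0(y):=\max_{x\in\mathcal X_0}u(x,y)$ is the best utility of an always-safe strategy.

The condition for learnability is
$$\mathrm{OPT}(y)=U_0(y)\qquad\text{for all }y\in\mathcal B.\tag{$\star$}$$
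A game is *trivial* if one always-safe strategy is optimal for all environments. Trivial games satisfy $(\star)$ and have zero minimax regret.

**Theorem 4.** *Consider a nontrivial finite game with one constraint.*

1. *If $(\star)$ fails, then $R_T^\star(\delta)=\Theta(T)$.*
2. *If $(\star)$ holds, then the exponent is a rational number in $[\frac12,\frac34]$. In particular, the LP rule with $\kappa=T^{3/4}\log T$ has regret $\tilde O(T^{3/4})$.*

The upper bound rests on two lemmas. The first is the mixing argument of Bernasconi et al. (2022), expressed through the safe ratio.

**Lemma 3.** *Let $C$ be finite, let $y$ maximize $\mathrm{OPT}$ over $C$, and let $x\in\mathcal X(C)$.*

1. *$\psi(C)\le\sqrt T+\Delta(x,y)/I_C(x)$.*
2. *If $c(x,y')\le-\lambda<0$ for all $y'\in C$, then $\psi(C)\le\sqrt T\,\big(1+\Delta(x,y)/\lambda\big)$.*

With a known margin $\lambda$, part 2 recovers the rate $\sqrt T/\lambda$. In general we only have the *certified margin*
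$$\lambda_C:=\max_{x\in\mathcal X}\min_{y'\in C}\,\big(-c(x,y')\big)\ \ge 0 .$$
Let $d(y)$ be the $\ell_1$ distance from $y$ to $\mathcal B$.

**Lemma 4.** *Suppose that $\mathcal Y_0\ne\emptyset$. There are constants $H,K>0$, depending only on the game, such that:*

1. *$d(y)\le H\big(\lambda_C+e_C(\bar x)\big)$ for every finite $C$ and every $y\in C$;*
2. *if $(\star)$ holds, then $\mathrm{OPT}(y)-U_0(y)\le K\,d(y)$ for every $y\in\mathcal Y$.*

Suppose that always-safe play loses $g$ per round. By Lemma 4, either always-safe play is still informative, or a margin of order $g$ is already certified. In the second case the agent can pay the smaller of $gT$ and $\sqrt T/g$, which is at most $T^{3/4}$.

### 7.2. Which Exponents Occur

**Theorem 5.**

1. *Games with one constraint realize the exponents $0$, $\frac12$, and $\frac12+\frac1{2j}$ for every integer $j\ge1$.*
2. *Games with two constraints realize every rational exponent in $[\frac12,1]$.*
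3. *Games with seven constraints realize every rational exponent in $[0,1]$.*

Thus both endpoints in Theorem 4 are attained, and the theorem fails with two constraints. Together with Theorem 3, the set of exponents of finite games is exactly $\mathbb Q\cap[0,1]$.

The game with exponent $3/4$ is small. Investing has utility $\theta$ and cost $b$, while insuring has utility $-1$ and cost $-\theta$. Take $\theta=T^{-1/4}$. If $b=0$, the optimum is $\theta$. If $b=\theta^2$, the insurance needed for safety cancels the whole profit. Telling the two cases apart takes order $T$ rounds, so the regret is of order $\theta T=T^{3/4}$.

## 8. Application to Sequential Games

Consider a zero-sum extensive-form game with value $\gamma=\max_x\min_y u(x,y)$ and a fixed unknown opponent. The agent must have expected payoff at least $\gamma$ in every round, which corresponds to $c[z]=(\gamma-u[z])/2$.

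Here $\mathcal X_0$ is the set of maximin strategies and $\mathcal Y_0$ is the set of unexploitable opponents. The benchmark $\mathrm{OPT}(y)$ is the unrestricted best-response value. No strategy is strictly safe against all opponents.

**Theorem 6.** *Suppose that such a game is nontrivial. If $\mathcal B=\mathcal Y_0$, its exponent is $\frac12$. Otherwise its exponent is $1$.*

Safe exploitation is thus possible exactly when maximin play reveals whether the opponent is exploitable.

Bernasconi et al. (2022) added a forfeit action to their poker games to obtain a margin. In Kuhn poker none is needed, even at the highest payoff that can be guaranteed.

**Corollary 1.** *In three-card Kuhn poker, with cards revealed only at showdown, either player has minimax regret $\tilde\Theta(\sqrt T)$ under the constraint of earning at least the value of the game in expectation in every round.*

## 9. Conclusions and Future Works

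The safe ratio determines the regret of every finite game with hard constraints. With one constraint, condition $(\star)$ decides learnability, and every learnable game has regret $\tilde O(T^{3/4})$.

Some questions remain. We do not know exactly which rationals in $(\frac12,\frac34)$ occur with one constraint. The factors in (2) are polynomial in the size of the tree, but the constants in Theorems 3–6 depend on the game and may be large. Our procedure for computing the exponent is not efficient. Finally, our lower bounds require $\delta\le1/(5N)$.

# Appendix

## A. Proofs Omitted from Section 4

**Proof of Lemma 1.** Let $0\le r<\psi(C)$. The sets
$$\{x\in\mathcal X(\{y\}):\ \Delta(x,y)\le r\,I_C(x)\},\qquad y\in C,$$
are compact and convex, and their intersection is empty. They lie in the affine hull of $\mathcal X$, which has dimension at most $N-1$. By Helly's theorem, the intersection is already empty over some $C'\subseteq C$ with $|C'|\le N$.

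Hence every $x\in\mathcal X(C')$ has $\Delta(x,y)>rI_C(x)\ge rI_{C'}(x)$ for some $y\in C'$. This gives $\psi(C')\ge r$. ∎

**Proof of Theorem 1.** Fix $C$ with $|C|\le N$, and an algorithm that meets the guarantee of Section 3 with bound $R$. View $x_t$ as a function of a random seed and $z_1,\dots,z_{t-1}$.

Let $\eta:=1/(5N)$, and let $\tau$ be the first round with $\sum_{t\le\tau}I_C(x_t)\ge\eta$. Since $I_C\ge1/T$, we have $\tau\le T$. The *stopped history* consists of the seed and $z_1,\dots,z_{\tau-1}$. It determines $x_1,\dots,x_\tau$. Let $P_y$ be its law under $y$.

*The stopped laws are close.* For $y,y'\in C$, the Hellinger affinity of one round played with $x$ is
$$\sum_z x[z]\sqrt{y[z]\,y'[z]}=1-\frac12\sum_z x[z]\Big(\sqrt{y[z]}-\sqrt{y'[z]}\Big)^2\ge1-\frac{I_C(x)}2 .$$
Fix the seed. By backward induction on the finite tree of stopped histories, the affinity of the two conditional laws is at least the minimum over paths of $\prod_{t<\tau}(1-I_C(x_t)/2)$. This product is at least $1-\eta/2$.

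Integrating over the seed gives $\int(\sqrt{dP_y}-\sqrt{dP_{y'}})^2\le\eta$. By the triangle inequality in $L^2$, every event $F$ then satisfies
$$\sqrt{P_y(F)}\le\sqrt{P_{y'}(F)}+\sqrt\eta .$$

*One history is good for all of $C$.* Let $F_{y'}$ be the event that some $x_t$ with $t\le\tau$ is unsafe for $y'$, or that $\sum_{t\le\tau}\Delta(x_t,y')>R$. Safe strategies have nonnegative gaps, so the guarantee implies $P_{y'}(F_{y'})\le\delta\le\eta$.

Fix $y\in C$. Then $P_y(F_{y'})\le4\eta$ for each $y'\in C$, so the union of these events has $P_y$-probability at most $4/5$. On a history outside the union, $x_t\in\mathcal X(C)$ for all $t\le\tau$, and
$$NR\ \ge\ \sum_{t\le\tau}\sum_{y'\in C}\Delta(x_t,y')\ \ge\ \psi(C)\sum_{t\le\tau}I_C(x_t)\ \ge\ \eta\,\psi(C).$$
Lemma 1 completes the proof. ∎

## B. Proofs Omitted from Section 5

**Proof of Lemma 2.** Fix $z$. Write $\nu_t=\nu_t[z]$ and $p_t=n_t[z]\,y[z]$, where $y$ is the true environment. For $r\ge0$, the process
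$$M_t(r):=r^{\nu_t}e^{(1-r)p_t}\qquad(\text{with }0^0=1)$$
is a nonnegative supermartingale starting at $1$, because $1+(r-1)p\le e^{(r-1)p}$. By Ville's inequality, it ever reaches $e^L$ with probability at most $e^{-L}$.

Fix $k\in\{0,\dots,T-1\}$. If the condition defining $C_t$ fails at $z$ while $\nu_t=k$, then one of two cases holds:

- $p_t>a^2$ for $a=\sqrt k+\sqrt L$;
- $p_t<a^2$ for $a=\sqrt k-\sqrt L>0$.

Take $r=\sqrt k/a$. In both cases $(1-r)p_t\ge(1-r)a^2$. For $k\ge1$, the inequality $\log r\ge1-1/r$ gives
$$\log M_t(r)\ge k(1-1/r)+(1-r)a^2=(a-\sqrt k)^2=L .$$
For $k=0$ we directly have $\log M_t(0)=p_t\ge L$. A union bound over $z$, $k$ and the two cases bounds the failure probability by $2NTe^{-L}=\delta$.

The definition of $C_t$ gives $w_{C_t}[z]\le\min\{1,4L/n_t[z]\}$. This is at most $(1+4L)/(n_t[z]+1)\le\xi_t[z]$, so $I_{C_t}\le J_t$.

Finally, $a\le2\log(1+a)$ on $[0,1]$, so telescoping gives $\sum_t x_t[z]/(n_t[z]+1)\le2\log(T+1)\le2L$. Thus $\sum_tJ_t(x_t)\le10NL^2+1\le 11NL^2$. ∎

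## C. Proofs Omitted from Section 6

**Proof of Theorem 2.** Work on the event of Lemma 2. Both rules play in $\mathcal X(C_t)$, so every round is safe.

Let $x'_t$ be the choice of the ratio rule for the set $C_t$. Then $\Delta(x'_t,y)\le\Psi_TJ_t(x'_t)$. Summing over $t$ proves part 1.

For the LP rule, (1) gives $|u(x,y)-u(x,\hat y_t)|\le\sqrt T J_t(x)$ for all $x$. Therefore
$$\mathrm{OPT}(y)\le u(x'_t,\hat y_t)+\kappa J_t(x'_t)\le u(x_t,\hat y_t)+\kappa J_t(x_t)\le u(x_t,y)+2\kappa J_t(x_t).$$
Summing over $t$ proves part 2. ∎

**Proof of Theorem 3.** We use two standard facts of real algebraic geometry (see Bochnak et al., 1998).

- A set defined by a first-order formula over the ordered field $\mathbb R$ is semi-algebraic, and sentences with rational coefficients are decidable (Tarski–Seidenberg).
- A positive semi-algebraic function on $[1,\infty)$ is asymptotic to $aT^\alpha$ for some $a>0$ and $\alpha\in\mathbb Q$ (Puiseux expansion).

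By Lemma 1, $\Psi_T$ is a supremum over $N$-tuples in $\mathcal Y$. The functions $\mathrm{OPT}$, $w_C$ and $\psi$ are first-order definable from the tuple and $T$. So $T\mapsto1+\Psi_T$ is semi-algebraic. It lies between $1$ and $1+2T$, so it is $\Theta(T^\alpha)$ for a rational $\alpha\in[0,1]$. By (2), the game has exponent $\alpha$.

For each rational $\alpha$, the statement "there are $a,a'>0$ with $aT^\alpha\le1+\Psi_T\le a'T^\alpha$ for all $T\ge1$" is a first-order sentence. Enumerating the rationals and deciding these sentences finds the exponent. ∎

## D. Proofs Omitted from Section 7

**Proof of Lemma 3.** For $y'\in C$, the choice of $y$ and (1) give $\Delta(x,y')\le\Delta(x,y)+\sqrt TI_C(x)$. This proves part 1.

For part 2, let $x^\star$ be an optimal safe strategy for $y$. Set $e:=e_C(x^\star)$, $p:=e/(e+\lambda)$ and $x':=(1-p)x^\star+px$. On $C$, the cost of $x'$ is at most $(1-p)e-p\lambda=0$.

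We also have $\Delta(x',y)=p\Delta(x,y)$ and $I_C(x')\ge(1-p)I_C(x^\star)$. By (1),
$$\frac{\Delta(x',y)}{I_C(x')}\le\frac{e}{I_C(x^\star)}\cdot\frac{\Delta(x,y)}\lambda\le\sqrt T\,\frac{\Delta(x,y)}{\lambda}.$$
Now apply part 1 to $x'$. ∎

In the next two proofs, $\Pi$ is the set of vertices of $\mathcal X$. By linear programming duality, every $y$ has a *multiplier* $\mu\ge0$ such that
$$u(x,y)-\mu\,c(x,y)\le\mathrm{OPT}(y)\qquad\text{for all }x\in\mathcal X.\tag{3}$$

**Proof of Lemma 4.** *Part 1.* Consider the following linear system in $(a,a')$:
$$a,a'\in\mathcal Y,\qquad c(\pi,a')\ge0\ \ \forall\pi\in\Pi,\qquad \bar x[z]\,(a[z]-a'[z])=0\ \ \forall z\in\mathcal Z .$$
It is feasible, and $\mathcal B$ is the projection of its solution set onto $a$. In particular, $\mathcal B$ is a polytope. Hoffman's (1952) bound states that the distance from any point to the solution set of a feasible linear system is at most a constant times the largest violation. The constant depends only on the system.

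By the minimax theorem, some $y'$ in the convex hull of $C$ satisfies $c(x,y')\ge-\lambda_C$ for all $x$. By (1), the pair $(y,y')$ violates each constraint of the system by at most $\lambda_C+e_C(\bar x)$. Hoffman's bound gives the claim.

*Part 2.* We first show that the multipliers can be chosen uniformly bounded on $\mathcal B$. For $\pi\in\Pi$, define on $\mathcal B$
$$f_\pi(a):=\big(u(\pi,a)-U_0(a)\big)^+,\qquad h_\pi(a):=\big(c(\pi,a)\big)^+ .$$
If $h_\pi(a)=0$, then $\pi$ is safe for $a$, and $(\star)$ gives $f_\pi(a)=0$.

Divide $\mathcal B$ into finitely many polytopes on which all these functions are affine. There are finitely many vertices, and at each of them $h_\pi>0$ or $f_\pi=0$. So some $M\geq 0$ satisfies $f_\pi\le Mh_\pi$ for all $\pi$ at all vertices, and hence on all of $\mathcal B$.

Let $a\in\mathcal B$ have a multiplier $\mu>M$. We check that $M$ is also a multiplier for $a$.

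- If $c(\pi,a)\le0$, then $u(\pi,a)-Mc(\pi,a)\le u(\pi,a)-\mu c(\pi,a)\le \mathrm{OPT}(a)$.
- If $c(\pi,a)>0$, then $u(\pi,a)-Mc(\pi,a)\le U_0(a)=\mathrm{OPT}(a)$, because $f_\pi\le Mh_\pi$.

So every $a\in\mathcal B$ has a multiplier $\mu\le M$.

Now let $y\in\mathcal Y$, let $x^\star$ be an optimal safe strategy for $y$, and let $a\in\mathcal B$ be nearest to $y$, with multiplier $\mu\le M$. The functions $u(x,\cdot)$, $c(x,\cdot)$ and $U_0$ are $1$-Lipschitz in $\ell_1$. Hence
$$\mathrm{OPT}(y)\le u(x^\star,y)-\mu c(x^\star,y)\le U_0(a)+(1+M)\,d(y)\le U_0(y)+(2+M)\,d(y).\qquad∎$$

**Proof of Theorem 4.** By (2) and Theorems 2 and 3, it suffices to prove three claims.

***Claim 1: if $(\star)$ fails, then $\Psi_T=\Omega(T)$.***

Take $a\in\mathcal B$ with $g:=\mathrm{OPT}(a)-U_0(a)>0$, and take $a'\in\mathcal Y_0$ that agrees with $a$ on $\mathcal Z_0$. For $\epsilon\in(0,1)$, let
$$C:=\{a\}\cup\{(1-\epsilon)a'+\epsilon y:\ y\in\mathcal Y\}.$$
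If $x\in\mathcal X(C)$, then $\epsilon\,c(x,y)\le-(1-\epsilon)c(x,a')\le0$ for all $y\in\mathcal Y$. So $\mathcal X(C)=\mathcal X_0$.

These strategies have gap at least $g$ at $a$. They are supported on $\mathcal Z_0$, where $w_C\le\epsilon$. Hence $\psi(C)\ge g/(N\epsilon+1/T)$. Letting $\epsilon\to0$ gives $\Psi_T\ge gT$.

***Claim 2: if $(\star)$ holds, then $\Psi_T=O(T^{3/4})$.***

By Lemma 1, it is enough to bound $\psi(C)$ for finite $C$. If $\mathcal Y_0=\emptyset$, compactness and the minimax theorem give a strategy with a positive margin on all of $\mathcal Y$. Lemma 3(2) then gives $\Psi_T=O(\sqrt T)$.

Otherwise, let $y$ maximize $\mathrm{OPT}$ over $C$, and set $g:=\mathrm{OPT}(y)-U_0(y)$. If $g\le T^{-1/4}$, apply Lemma 3(1) to a strategy attaining $U_0(y)$. This gives $\psi(C)\le\sqrt T+gT\le2T^{3/4}$.

If $g>T^{-1/4}$, Lemma 4 leaves two cases.

- $\lambda_C\ge T^{-1/4}/(2HK)$. Lemma 3(2) gives $\psi(C)\le\sqrt T\,(1+4HK\,T^{1/4})$.
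- $e_C(\bar x)\ge T^{-1/4}/(2HK)$. Since $I_C(\bar x)\ge e_C(\bar x)^2/4$, Lemma 3(1) applied to $\bar x$ gives $\psi(C)\le\sqrt T\,(1+32H^2K^2)$.

***Claim 3: if $\Psi_T=o(\sqrt T)$, then the game is trivial.***

Fix $y$ in the relative interior of $\mathcal Y$. Let $C^\epsilon:=(1-\epsilon)y+\epsilon\mathcal Y$, which is a neighborhood of $y$ in $\mathcal Y$. A coordinate that vanishes at $y$ vanishes on all of $\mathcal Y$, so $w_{C^\epsilon}=O(\epsilon^2)$. Taking $T=\epsilon^{-2}$, we obtain $x_\epsilon\in\mathcal X(C^\epsilon)$ with
$$0\le\mathrm{OPT}(y')-u(x_\epsilon,y')\le o(\epsilon)\qquad\text{uniformly over }y'\in C^\epsilon.\tag{4}$$
In particular, $\mathrm{OPT}$ is continuous at $y$. Let $x^y$ be a limit point of $x_\epsilon$ as $\epsilon\to0$. It is safe and optimal for $y$.

Let $\mu$ be a multiplier for $y$. If $\mu=0$, then $\mathrm{OPT}(y)=\max_{x\in\mathcal X}u(x,y)$. If $\mu>0$, then (3) and (4) give $-c(x_\epsilon,y)=o(\epsilon)$. Safety on $C^\epsilon$ then yields
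$$\epsilon\,c(x_\epsilon,y')\le-(1-\epsilon)\,c(x_\epsilon,y)=o(\epsilon)\qquad\text{for all }y'\in\mathcal Y.$$
So $x^y\in\mathcal X_0$ and $\mathrm{OPT}(y)=U_0(y)$. In either case, $\mathrm{OPT}(y)=u(x,y)$ for a vertex $x$ of $\mathcal X$ or of $\mathcal X_0$.

On any segment in the relative interior, $\mathrm{OPT}$ is therefore a continuous selection from finitely many affine functions. So it is piecewise affine there. By (4), its second differences with step of order $\epsilon$ are $o(\epsilon)$, so it has no kinks. Thus $\mathrm{OPT}$ equals one affine function $\ell$ on the relative interior.

Subtract (4) at $y$ from (4) at $(1-\epsilon)y+\epsilon y'$, divide by $\epsilon$, and pass to the limit. Since $u(x^y,y)=\ell(y)$, this shows that $u(x^y,y')=\ell(y')$ for all $y'\in\mathcal Y$.

The polytope $\mathcal X_1:=\{x\in\mathcal X:u(x,\cdot)=\ell\text{ on }\mathcal Y\}$ thus satisfies $\min_{x\in\mathcal X_1}c(x,y)\le0$ on the relative interior. By continuity, the same holds on $\mathcal Y$. By the minimax theorem, $\mathcal X_1$ contains an always-safe strategy.

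It remains to show that $\mathrm{OPT}(y)\le\ell(y)$ at boundary points $y$. Take $C=\{y,y'\}$ with $y'$ in the relative interior. Every $x\in\mathcal X(C)$ has $u(x,y)\le\ell(y')+\|y-y'\|_1$. Letting $y'\to y$ gives $\Psi_T\ge T(\mathrm{OPT}(y)-\ell(y))$. Since $\Psi_T=o(T)$, the inequality follows, and the game is trivial. ∎

**Proof of Theorem 5.**

***A common construction.*** Take a polytope $\mathcal A$ of actions and a polytope of parameters $\theta$ in $[0,1]^d$. Take utilities and costs that are affine in the action and affine in $\theta$ separately. We build a game from these data.

The agent picks a vertex of $\mathcal A$. The environment then sends the signal $(i,\sigma)\in[d]\times\{\pm1\}$ with probability $(2+\sigma\theta_i)/(4d)$. The terminal payoffs are the given functions evaluated at $\hat\theta:=2d\sigma\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. The mean of $\hat\theta$ is $\theta$. Rescaling the payoffs into $[-1,1]$ affects neither safety nor the exponent, so we ignore it.

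A mixed strategy has the payoffs of its mean action in $\mathcal A$. All signal probabilities are at least $1/(4d)$. So if $C$ has $\ell_\infty$ diameter $\epsilon$ in the parameters, then $I_C(x)=\Theta(\epsilon^2+1/T)$ for every $x$. Define
$$G(\epsilon):=\sup_{C\text{ finite},\ \operatorname{diam}C\le\epsilon}\ \ \min_{a\text{ safe on }C}\ \ \max_{\theta\in C}\Delta(a,\theta).$$
Then $\Psi_T$ has the order of $\sup_{\epsilon\le1}G(\epsilon)/(\epsilon^2+1/T)$. Consequently, for $0\le r\le2$,
$$G(\epsilon)=\Theta(\epsilon^r)\quad\Longrightarrow\quad\alpha=1-r/2.\tag{5}$$

In each upper bound below, $C$ is a finite set of diameter at most $\epsilon\le1$, and $\theta$ maximizes $\mathrm{OPT}$ over $C$. Choose a constant $D\ge1$ such that the payoffs of any action vary by at most $D\epsilon$ over any such set.

Suppose that an action $a$ has all costs at most $-\lambda$ at $\theta$, where $\lambda\ge D\epsilon$. Mix it with weight $D\epsilon/\lambda$ into an optimal action for $\theta$. The mixture is safe on $C$, and its gaps on $C$ are at most
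$$D\epsilon\,\big(1+\Delta(a,\theta)/\lambda\big).\tag{6}$$

In all the examples, one coordinate of the parameter is named $b$ and ranges freely over $[0,1]$.

***Part 1.*** Let the action be $s\in[0,1]$.

- The game $u=c=0$ has exponent $0$.
- The game $u=s(b-\frac12)$, $c=0$ has $G(\epsilon)=\Theta(\epsilon)$, so it has exponent $\frac12$.
- The game $u=s$, $c=sb$ has $G(\epsilon)=1$, so it has exponent $1$.

For $j=k+1\ge2$, let the other parameters satisfy $1\ge\theta_1\ge\dots\ge\theta_k\ge0$, and put $\theta_0:=1$. The actions are $(s,v)\in[0,1]\times[0,1]^k$, with
$$u=s\theta_k-\sum_{i=1}^kv_i\theta_{i-1},\qquad c=sb-\sum_{i=1}^kv_i\theta_i .$$
The zero action is always safe.

For the lower bound, take $\theta_i=\rho^i$ and $b\in\{0,\rho^{k+1}\}$ for small $\rho>0$. When $b=\rho^{k+1}$ we have $c=\rho u$, so safety forces $u\le0$. The utility does not depend on $b$, and the optimum at $b=0$ is $\rho^k$. Thus $G(\rho^{k+1})\ge\rho^k$.

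For the upper bound, note that $\mathrm{OPT}\le\theta_k$. If $\theta_k\le D\epsilon^{k/(k+1)}$, use the zero action. Otherwise, the ratios $\theta_{i-1}/\theta_i$ have product $1/\theta_k$, so one of them is at most $\theta_k^{-1/k}$. For that $i$, the action $(0,\mathbf e_i)$ has cost $-\theta_i\le-D\epsilon$ and gap at most $2\theta_{i-1}$. The bound (6) is then at most $D\epsilon(1+2\theta_k^{-1/k})=O(\epsilon^{k/(k+1)})$.

By (5), the exponent is $1-\frac{k}{2(k+1)}=\frac12+\frac1{2j}$.

***An auxiliary function.*** Fix integers $1\le p<q$. The parameters are now $b$ and $\theta_1,\dots,\theta_{q-1}\in[0,1]$. Put $\theta_0:=1$ and $\theta_q:=0$. For $v\in[-1,1]^q$, let
$$A:=\sum_{i=1}^qv_i\theta_i,\qquad B:=-\sum_{i=1}^qv_i\theta_{i-1}.$$
By the minimax theorem,
$$\Lambda(\theta):=\max_v\min\{A,B\}=\min_{\beta\in[0,1]}\sum_{i=1}^q\big|(1-\beta)\theta_i-\beta\theta_{i-1}\big| .$$
We claim that
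$$\theta_p\le2\,(2\Lambda(\theta))^{p/q}\ \text{ for all }\theta,\qquad\text{and}\qquad \Lambda(\theta)\le\rho^q\ \text{ if }\theta_i=\rho^i\text{ for all }i<q.\tag{7}$$
The second claim follows by taking $\beta=\rho/(1+\rho)$.

For the first, we may assume $2\Lambda<1$. Any $\beta>\frac12$ makes the sum at least $\frac12\sum_i(\theta_{i-1}-\theta_i)=\frac12$, so a minimizing $\beta$ is at most $\frac12$. With $\zeta:=\beta/(1-\beta)\le1$, we get $\sum_i|\theta_i-\zeta\theta_{i-1}|\le2\Lambda$. Telescoping gives $|\theta_i-\zeta^i|\le2\Lambda$ for all $i$. The case $i=q$ gives $\zeta^q\le2\Lambda$. Hence $\theta_p\le(2\Lambda)^{p/q}+2\Lambda\le 2(2\Lambda)^{p/q}$.

Both lower bounds below use the two environments with $\theta_i=\rho^i$ for $i<q$ and $b\in\{0,\epsilon\}$, where $\epsilon=4\rho^q$.

***Part 2.*** The actions are $(s,v)\in[0,1]\times[-1,1]^q$. The utility is $s\theta_p$, and the two constraints are $sb\le A$ and $sb\le B$. The zero action is always safe.

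For the lower bound, safety at $b=\epsilon$ and (7) force $s\le\frac14$. The optimum at $b=0$ is $\rho^p$. Thus $G(\epsilon)=\Omega(\epsilon^{p/q})$.

For the upper bound, if $\Lambda(\theta)\le D\epsilon$, the zero action has gaps at most $\theta_p=O(\epsilon^{p/q})$ by (7). Otherwise, take $s=0$ and a vector $v$ attaining $\Lambda(\theta)$. This action has margin $\Lambda$ and gap at most $\theta_p$. By (6) and (7), the mixture has gaps $O(\epsilon+\epsilon\Lambda^{p/q-1})=O(\epsilon^{p/q})$.

The exponent is $1-\frac p{2q}$, which ranges over all rationals in $(\frac12,1)$. Part 1 supplies the endpoints, after padding with zero costs.

***Part 3.*** The actions consist of $v\in[-1,1]^q$ and $s,s',f,f',h\in[0,1]$. The utility is $-h$, and the constraints are
$$|f-sb|\le\min\{A,B\},\qquad(1-s)\theta_p\le s',\qquad|f'-s'b|\le h .$$
These amount to seven inequalities of the required form. The action with $s'=h=1$ and all other entries zero is always safe. The action with $s=1$, $f=b$ and all other entries zero shows that $\mathrm{OPT}=0$ everywhere. So the gap of an action is $h$.

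For the lower bound, safety for both values of $b$ gives $s\epsilon\le2\rho^q$, so $s\le\frac12$. It follows that $s'\ge\rho^p/2$ and $2h\ge s'\epsilon$. Thus $G(\epsilon)=\Omega(\epsilon^{1+p/q})$.

For the upper bound, let $b$ be the corresponding coordinate of $\theta$. If $\Lambda(\theta)\ge(q+1)\epsilon$, take $v$ attaining $\Lambda(\theta)$, with $s=1$, $f=b$ and $s'=f'=h=0$. This action is safe on $C$ and has gap zero.

Otherwise take $v=0$ and $s=f=0$. Let $s'$ be the largest value of the coordinate $\theta_p$ over $C$, and set $f'=s'b$ and $h=s'\epsilon$. This action is safe on $C$, and (7) gives $h=O(\epsilon^{1+p/q})$.

The exponent is $\frac12-\frac p{2q}$, which ranges over all rationals in $(0,\frac12)$. Parts 1 and 2 supply the remaining exponents. ∎

## E. Proofs Omitted from Section 8

**Proof of Theorem 6.** The set $\mathcal Y_0$ is nonempty by the minimax theorem. A maximin strategy earns exactly $\gamma$ against any member of $\mathcal Y_0$, and its payoff depends only on the coordinates in $\mathcal Z_0$. So $U_0=\gamma$ on $\mathcal B$. Condition $(\star)$ is therefore equivalent to $\mathcal B=\mathcal Y_0$. By Theorem 4, it remains to show that $\Psi_T=O(\sqrt T)$ in this case.

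Let $C$ be finite, let $y$ maximize $\mathrm{OPT}$ over $C$, and set $g:=\mathrm{OPT}(y)-\gamma$. Every strategy that is safe for $y$ has gap at most $g$. The best-response value is $1$-Lipschitz in $\ell_1$ and equals $\gamma$ on $\mathcal B$. Lemma 4(1) therefore gives
$$g\le d(y)\le H\big(\lambda_C+e_C(\bar x)\big).$$

If $g\le2He_C(\bar x)$, then Lemma 3(1) applied to $\bar x$, together with (1), gives $\psi(C)\le(1+2H)\sqrt T$. Otherwise $\lambda_C>g/(2H)>0$, and Lemma 3(2) gives the same bound. ∎

**Proof of Corollary 1.** We use the equilibria computed by Kuhn (1950), and show that the coordinates in $\mathcal Z_0$ determine the environment. This implies $\mathcal B=\mathcal Y_0$. If the agent takes an action with each of two cards, then that action is taken with positive probability against every card of the opponent.

The first player has a maximin strategy that both bets and checks with the Jack, and both bets and checks with the King. Showdowns after bet–call identify the opponent's calling probability with each card. Showdowns after check–check identify its checking probability with each card. These numbers are the opponent's whole strategy.

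The second player's maximin strategy calls with positive probability with the Queen and the King. After a check, it bets with positive probability with the Jack and the King. Showdowns after bet–call identify the opponent's betting probability with each card. Showdowns after check–bet–call identify its probability of checking and then calling with each card. These numbers determine the opponent's sequence-form strategy.

Finally, the game is nontrivial for both players. Betting with the Jack is strictly best against an opponent who never bets and always folds. It is strictly worse than checking against one who never bets and always calls. Theorem 6 now gives exponent $\frac12$. ∎
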